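# CAUSAL BANG-BANG APPROXIMATION OF A PERTURBED SWEEPING PROCESS AND ITS CRITICAL RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Mordukhovich control a perturbed sweeping process by translating a convex cone along paths in the sphere $\|u\|=r$. We ask whether such controls uniformly approximate all trajectories generated by controls in the ball $\|u\|\le r$, with the perturbation control unchanged. For every closed convex set $C\subset\mathbb R^n$, $n\ge2$, with nonempty interior we find a critical radius $r^*(C)$. If $r<r^*(C)$, a causal approximation exists for every bounded Lipschitz perturbation and every initial point at distance less than $r$ from $C$. If $r>r^*(C)$, it fails for some such data. The case of equality is left open. The critical radius is infinite for all unbounded sets other than capped cylinders, and hence for all cones. For compact sets it is the capture radius of a pursuit game, which equals the inradius in the plane and is given by a finite formula for polytopes. For polyhedral cones and controls in the open ball, accuracy $\varepsilon$ is reached with control derivatives of order $1/\varepsilon$, and this order is sharp for pointed cones.

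*Key words and phrases.* Controlled sweeping process, Play operator, Bang-bang principle, Lossless convexification, Pursuit and evasion, Radii of convex bodies.

*2020 Mathematics Subject Classification.* Primary: 49J30, 47J40; Secondary: 34A60, 49N75, 52A20.

## 1. Introduction and Problem Formulation

Moreau's *sweeping process* [12] describes a point pushed by a moving convex set. We study its controlled version
$$
-\dot x(t)\in N\big(x(t)-u(t);C\big)+f\big(x(t),a(t)\big)\ \text{ a.e. }t\in[0,T],\qquad x(0)=x_0\in C+u(0).\tag{1.1}
$$
Here $C\subset\mathbb R^n$ is closed and convex, and $N(y;C)$ is its normal cone, which is empty for $y\notin C$. One control translates the set and the other acts in the perturbation. For $f=0$ the mapping $u\mapsto x$ is a vector *play operator*.

Cao and Mordukhovich [3] minimize a Bolza functional over the solutions of (1.1), where $C$ is a polyhedral cone and
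$$
\|u(t)\|=r\quad\text{for all }t\in[0,T].\tag{1.2}
$$
The convexification of this constraint is
$$
\|u(t)\|\le r\quad\text{for all }t\in[0,T].\tag{1.3}
$$
We ask *which motions are lost by imposing* (1.2) *instead of* (1.3). Since the sphere is the set of extreme points of the ball, this is the bang-bang question for the control that moves the set.

Three lines of earlier work are relevant. The *first* derives necessary optimality conditions for controlled moving sets [3–6]. The equality (1.2) is a recognized difficulty in [3, 4], while the recent paper [5] imposes smooth inequality constraints on the translation. The *second* studies the dependence of solutions on the data. It includes relaxation and Filippov-type theorems that vary the perturbation under a prescribed moving set [7, 8], as well as continuity and differentiability of the play operator [2, 9]. The *third* consists of the classical bang-bang principle [11] and lossless convexification [1], where a measurable control enters the velocity. We know of no result comparing (1.2) with (1.3).

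The classical switching argument does not apply here. Fast oscillation of $u$ is not averaged by (1.1), because the state must belong to every translate visited. Moreover, $u$ is continuous, and its passage between two points of the sphere may itself displace the state.

The *main goal* of this paper is to determine when controls of type (1.2) can approximate the trajectories of type (1.3) *causally*, that is, without knowing the future inputs. Let $n\ge2$, $\operatorname{int}C\ne\emptyset$ and $\operatorname{dist}(x_0;C)<r$, and let $f$ be bounded and Lipschitz in $x$. Theorems 4.2 and 5.1 show that such approximation is always possible if $r<r^*(C)$ and fails for some data if $r>r^*(C)$. The critical radius is as follows.

| Set $C$ | $r^*(C)$ |
|---|---|
| unbounded and not a capped cylinder, e.g., any cone | $\infty$ |
| capped cylinder | circumradius of its cross-section |
| compact | capture radius $\kappa(C)$ of Definition 2.3 |
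| compact and planar | inradius |
| ellipsoid | second largest semiaxis |
| regular polytope | distance from the center to an edge |

The number $\kappa(C)$ comes from a game in which a ball pursues an arbitrarily fast point of $C$. The game involves neither normal cones nor dynamics. The main work is to show that a control that can always avoid being trapped can also produce every push needed to follow the given trajectory.

Section 2 gives the assumptions and definitions. Section 3 constructs the pushes, and Section 4 assembles them into an approximating control. Section 5 proves sharpness, and Section 6 calculates the critical radius. Section 7 returns to the optimal control problem of [3]. Section 8 contains two examples, and Section 9 lists what remains open.

We write $B(x,\rho)$ for the closed ball, $B_\xi$ for the *open* ball of radius $r$ centered at $\xi$, and $S:=\{w:\|w\|=r\}$. The Euclidean projection onto $C$ is $\Pi_C$.

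## 2. Standing Assumptions and Preliminaries

The following assumptions are in force throughout.

**(H1)** We have $n\ge2$, and $C\subset\mathbb R^n$ is closed and convex with nonempty interior.

**(H2)** The mapping $f\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is continuous, bounded in norm by $M$, and $K$-Lipschitz in $x$.

**(H3)** We have $\operatorname{dist}(x_0;C)<r$.

A *ball pair* is a pair $(u,a)$ of $W^{1,2}$ functions on $[0,T]$ satisfying $x_0\in C+u(0)$ and (1.3). It is a *sphere pair* if (1.2) holds. As in [3], the value $u(0)$ is not prescribed.

**Proposition 2.1 (well-posedness and comparison).** *Every pair $(u,a)$ of $W^{1,2}$ functions with $x_0\in C+u(0)$ generates a unique solution $x\in W^{1,2}$ of (1.1). Its reaction $\nu:=-\dot x-f(x,a)$ satisfies*
$$
\|\nu\|\le\|\dot u\|+M\quad\text{a.e.}\tag{2.1}
$$
*If $x_1,x_2$ are generated from the same point by $(u_1,a)$ and $(u_2,a)$, then*
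$$
\|x_1-x_2\|_\infty^2\le2e^{2KT}\|u_1-u_2\|_\infty\int_0^T\big(\|\nu_1\|+\|\nu_2\|\big)dt.\tag{2.2}
$$
*If $\zeta$ is a solution with the same $u$ as $x$ but with zero perturbation, then*
$$
\|x(t)-\zeta(t)\|\le\|x(0)-\zeta(0)\|+\int_0^t\|f(x,a)\|.\tag{2.3}
$$

**Proof.** By [7, Theorem 1], a sweeping process with an absolutely continuous closed convex moving set and a bounded perturbation, measurable in time and uniformly Lipschitz in the state, has a unique absolutely continuous solution.

Put $y:=x-u$. The inequality $\langle\nu(t),y(\tau)-y(t)\rangle\le0$ holds for $\tau$ on both sides of $t$, so $\langle\nu,\dot y\rangle=0$ a.e. Since $\dot y=-\nu-f-\dot u$, this gives (2.1) and $x\in W^{1,2}$. Monotonicity of the normal cone gives
$$
\langle\nu_1-\nu_2,x_1-x_2\rangle\ge\langle\nu_1-\nu_2,u_1-u_2\rangle.
$$
Differentiating the squared distance between two solutions now yields (2.3) and, by Gronwall's lemma, (2.2). $\square$

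A mapping between spaces of functions of time is *causal* if arguments that agree on $[0,t]$ have images that agree on $[0,t]$.

**Definition 2.2 (bang-bang principle).** The *bang-bang principle* holds for $(C,r)$ if the following is true for all $T,\varepsilon,\Lambda>0$ and all $f,x_0$ satisfying (H2) and (H3). To each ball pair $(u,a)$ with $\int_0^T\|\dot u\|\le\Lambda$ one can assign a sphere pair $(\tilde u,a)$ so that their trajectories satisfy $\|\tilde x-x\|_\infty\le\varepsilon$. The *causal* principle holds if this assignment can be chosen causal.

Both properties are invariant under rigid motions of $C$.

**Definition 2.3 (capture radius and critical radius).** Let $C$ be compact. A number $\rho\ge0$ is *evadable* if for every $L>0$ there is a causal mapping that assigns to each $1$-Lipschitz path $p\colon[0,L]\to\mathbb R^n$ a continuous path $c\colon[0,L]\to C$ with $\|c(s)-p(s)\|\ge\rho$ for all $s$. We call $p$ the pursuer and $c$ the evader. The *capture radius* $\kappa(C)$ is the supremum of the evadable numbers.

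An unbounded $C$ is a *capped cylinder* if, in some orthonormal coordinates,
$$
\Omega\times[z_1,\infty)\subset C\subset\Omega\times[z_0,\infty)
$$
with $\Omega\subset\mathbb R^{n-1}$ compact and convex. We put
$$
r^*(C):=\begin{cases}\kappa(C)&\text{if }C\text{ is compact},\\ \text{the circumradius of }\Omega&\text{if }C\text{ is a capped cylinder},\\ \infty&\text{otherwise.}\end{cases}
$$

The game is a continuous relative of the visible-robber game of Seymour and Thomas [14].

## 3. Rate-Independent Corrections on the Sphere

A *maneuver* is a Lipschitz path $v$ in $S$. Its *trajectory* from $\xi\in C+v(0)$ is the solution of (1.1) with $u=v$, $f=0$ and initial point $\xi$. By rate independence, a maneuver can be run in an arbitrarily short time.

Put $D:=\{\xi:\operatorname{dist}(\xi;C)<r\}$. For $\xi\in D$ the ball $B_\xi$ meets $\operatorname{int}C$.

**Lemma 3.1 (radial retraction).** *Let an open convex set $G$ meet $B_\xi$. Then every path component of $G\setminus B_\xi$ meets $\partial B_\xi$. Any two points of $\partial B_\xi$ in the same component are joined by a Lipschitz path in $G\cap\partial B_\xi$.*

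**Proof.** Fix $q\in G\cap B_\xi$. For $y\in G\setminus B_\xi$, let $\pi(y)$ be the point where $[q,y]$ meets $\partial B_\xi$. Then $\pi$ is a continuous retraction onto $G\cap\partial B_\xi$, and $[\pi(y),y]\subset G\setminus B_\xi$. Since $G\cap\partial B_\xi$ is open in the sphere, a path in it can be replaced by a Lipschitz one. $\square$

A *position* is a pair $(\xi,c)\in D\times\operatorname{int}C$ with $\|c-\xi\|>r$. Let $O(\xi,c)$ be the path component of $(\operatorname{int}C)\setminus B_\xi$ containing $c$. A point $w\in S$ is a *rest* for $(\xi,c)$ if $\xi-w\in O(\xi,c)$. Rests have two properties.

**(R1)** Every position has a rest, and any two of its rests are joined by a maneuver that leaves $\xi$ unmoved.

**(R2)** For fixed $w$, the positions for which $w$ is a rest form an open subset of $\mathbb R^{2n}$.

Property (R1) is Lemma 3.1 with $G=\operatorname{int}C$. For (R2), take a path from $\xi-w$ to $c$ in $(\operatorname{int}C)\setminus B_\xi$. Given a nearby $(\bar\xi,\bar c)$, translate this path by $\bar\xi-\xi$ and join its end to $\bar c$ by a short segment.

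For $d\ne0$ define the open convex set $C_d$ and the *shadow* $\Sigma_d$ by
$$
C_d:=\operatorname{int}C+[0,\infty)d,\qquad\Sigma_d:=C_d\setminus C.
$$
The shadow is empty if $d$ is a recession direction of $C$. Otherwise, with $d$ pointing upward, it is the strict epigraph of a finite concave function on an open convex set, so it is path connected.

We call a position $(\xi,c)$ *free* if $c$ can be joined to $\Sigma_d$ by a path in $C_d\setminus B_\xi$ whenever $\Sigma_d\neq\emptyset$.

Our corrections aim to make the error $d$ relative to a target $x$ satisfy
$$
\big(C\cap B(x,r)\big)+d\subset C.\tag{3.1}
$$
This inclusion implies $\langle\nu,d\rangle\le0$ for every reaction $\nu$ that a control in the ball can produce at $x$.

**Lemma 3.2 (an improving push).** *Let $w$ be a rest for a free position $(\xi,c)$. Let $x\in\mathbb R^n$, and suppose that (3.1) fails for $d:=\xi-x$. Then for every $\eta>0$ there is a maneuver from $w$ to $w$ whose trajectory from $\xi$ stays in $B(\xi,\eta)$ and ends strictly closer to $x$ than $\xi$ is.*

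**Proof.** Take $y\in C\cap B(x,r)$ with $y+d\notin C$, and take $q\in B_\xi\cap\operatorname{int}C$. For small $t>0$ the point $(1-t)(y+d)+tq$ belongs to $\Sigma_d\cap B_\xi$.

Within $C_d\setminus B_\xi$, join $\xi-w$ to $c$ and then to a point of $\Sigma_d$. Continue inside $\Sigma_d$ toward $\Sigma_d\cap B_\xi$, and stop on reaching $\partial B_\xi$. Lemma 3.1 with $G=C_d$ now gives a maneuver $v\colon[0,1]\to S$ with
$$
v(0)=w,\qquad\xi-v(s)\in C_d\ \text{ for all }s,\qquad\xi-v(1)\notin C.
$$

By compactness there are $\beta,\lambda>0$ such that the closed $2\beta$-neighborhood of the path $\xi-v$ lies in $C+[0,\lambda]d$. Let $\zeta\in B(\xi,\beta)$ and $0\ne\nu\in N(\zeta-v(s);C)$. For some $t\in[0,\lambda]$ the point $\zeta-v(s)+\beta\nu/\|\nu\|-td$ belongs to $C$. The normal cone inequality gives $\beta\|\nu\|\le t\langle\nu,d\rangle$, and hence
$$
\langle\nu,d\rangle\ge(\beta/\lambda)\|\nu\|.\tag{3.2}
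$$

We may assume that $\eta<\min\{\beta,\beta/\lambda\}$. Consider the loops
$$
v_\tau(s):=v\big(\min\{s,2-s,\tau\}\big),\qquad0\le s\le2,
$$
and put $\tau_0:=\inf\{s:\xi-v(s)\notin C\}$. The trajectory of $v_{\tau_0}$ from $\xi$ is constant. Choose $\tau$ close to $\tau_0$ with $\xi-v(\tau)\notin C$. The trajectory $\zeta$ of $v_\tau$ is then nonconstant, and it stays in $B(\xi,\eta)$ by (2.1) and (2.2). By (3.2),
$$
\frac12\frac d{ds}\|\zeta-x\|^2=-\langle\nu,d+\zeta-\xi\rangle\le-(\beta/\lambda-\eta)\|\dot\zeta\|.
$$
Integration completes the proof. $\square$

**Lemma 3.3 (complete correction).** *Suppose that $(\xi,c)$ is a free position for all $\xi\in B(x,\sigma)$. Let $\|\xi_0-x\|<\sigma$, and let $w_0$ be a rest for $(\xi_0,c)$. Then there is a vector $d$ satisfying (3.1) and $\|d\|\le\|\xi_0-x\|$ with the following property. For every $\eta>0$, some maneuver starting at $w_0$ moves $\xi_0$ within $B(x,\sigma)$ to a point $\xi\in B(x+d,\eta)$ and ends at a rest for $(\xi,c)$.*

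**Proof.** Let $R$ be the set of points $\xi$ to which $\xi_0$ can be moved within $B(x,\sigma)$ by a maneuver from $w_0$ to a rest for $(\xi,c)$. It contains $\xi_0$. Let $\xi^*$ be a point of its closure nearest to $x$, and put $d:=\xi^*-x$. Only (3.1) needs proof, so suppose that it fails.

Take a rest $w$ for $(\xi^*,c)$. By (R2) there is $\eta>0$ such that $B(\xi^*,2\eta)\subset B(x,\sigma)$ and $w$ is a rest for $(\xi,c)$ whenever $\xi\in B(\xi^*,2\eta)$. Let $v$ be the loop given by Lemma 3.2 for $\xi^*$, $w$ and $\eta$.

After reaching a point $\xi\in R$ close to $\xi^*$, move the control to $w$ by (R1) and run $v$. By (2.3), the resulting trajectory stays within $\|\xi-\xi^*\|$ of the one from $\xi^*$. If $\xi$ is close enough, it therefore ends at a point of $R$ that is nearer to $x$ than $\xi^*$ is. This is a contradiction. $\square$

## 4. Approximation of Feasible Solutions below the Critical Radius

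Let $C_1\subset\operatorname{int}C$ be compact, and let $\sigma>0$. A continuous path $c\colon[0,L]\to C_1$ is a $(C_1,\sigma)$-*escort* of a path $p\colon[0,L]\to\mathbb R^n$ if, for every $s$,
$$
\|c(s)-p(s)\|\ge r+3\sigma\quad\text{and}\quad(\xi,c(s))\text{ is free for all }\xi\in D\cap B(p(s),\sigma).
$$
This property persists when $\sigma$ is decreased.

The next theorem uses an escort to select the part of the sphere in which the control stays. Its error estimate follows the pattern of the extremal shift method of Krasovskii and Subbotin [10], with Lemma 3.3 replacing the choice of an extremal velocity.

**Theorem 4.1 (approximation along escorts).** *Suppose that for all $L>0$ and $x_0\in D$ there are $C_1$ and $\sigma$ such that every $1$-Lipschitz path on $[0,L]$ starting at $x_0$ has a $(C_1,\sigma)$-escort. Then the bang-bang principle holds for $(C,r)$. If the escort can be chosen to depend causally on the path, the causal principle holds.*

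**Proof.** Fix $T,f,x_0,\varepsilon,\Lambda$.

*Step 1: Moving the control into the open ball.* Put $u_*:=x_0-\Pi_Cx_0$, so that $\|u_*\|<r$. Replace $u$ by $(1-\theta)u+\theta u_*$. This operation is causal, preserves ball pairs, and does not increase the variation. By (2.1) and (2.2), one small $\theta>0$ changes all the trajectories in question by at most $\varepsilon$. We may thus assume that $\|u\|\le r-\mu$ with a fixed $\mu>0$.

*Step 2: Change of time.* Put
$$
s(t):=\int_0^t\big(1+2M+\|\dot u\|\big),\qquad s(T)\le L:=(1+2M)T+\Lambda.
$$
In the time $s$ the dynamics becomes
$$
-x'=\nu+g(s,x),\qquad\nu\in N(x-u;C),\qquad\|x'\|,\|\nu\|,\|g\|\le1,\tag{4.1}
$$
where $g$ is $K$-Lipschitz in $x$. A control that is Lipschitz in $s$ belongs to $W^{1,2}$ as a function of $t$. Extend $x$ to $[0,L]$ by a constant, and let $c$ be its escort.

*Step 3: Construction.* We may assume that $\sigma\le\min\{\mu/2,\varepsilon/3,1\}$. Consider the compact set of positions
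$$
\mathcal P:=\big\{(\xi,c):\operatorname{dist}(\xi;C)\le r-\mu/2,\ \|\xi-x_0\|\le L+1,\ c\in C_1,\ \|c-\xi\|\ge r+\sigma\big\}.
$$
By (R1), (R2) and compactness, there is $\delta>0$ such that every $(\xi,c)\in\mathcal P$ has a *stable rest*, meaning a common rest for all $(\bar\xi,c)$ with $\bar\xi\in B(\xi,\delta)$. Fix $h>0$ with
$$
h\le\min\{\delta,\sigma\},\qquad21Lhe^{2KL}<\sigma^2,
$$
and put $s_j:=jh$.

We construct $\tilde u$ and its trajectory $\tilde x$ step by step, stopping at $s(T)$. With $\Delta:=\tilde x-x$, we maintain the conditions
$$
\tilde u(s_j)\text{ is a rest for }\big(\tilde x(s_j),c(s_j)\big),\qquad\|\Delta(s_j)\|^2\le21s_jhe^{2Ks_j}.\tag{4.2}
$$
For $j=0$, take any rest for $(x_0,c(0))$.

Assume (4.2), so that $\|\Delta(s_j)\|<\sigma$. All pairs $(\xi,c(s_j))$ with $\xi\in B(x(s_j),\sigma)$ are free and belong to $\mathcal P$. Apply Lemma 3.3 with target $x(s_j)$, initial data $\tilde x(s_j),\tilde u(s_j)$, and $\eta=h^2$. It gives a vector $d$ and a maneuver whose trajectory ends at some $\xi$. By (R1) we can prolong the maneuver to a stable rest $w$ for $(\xi,c(s_j))$. Run it on $[s_j,s_j+h^2]$, and put $\tilde u:=w$ on $I:=[s_j+h^2,s_{j+1}]$.

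*Step 4: Estimates.* By (2.3), $\tilde x(s)$ is within $s-s_j$ of the unperturbed trajectory. Therefore $\|\Delta\|\le\sigma+2h\le\varepsilon$ throughout the step. On $I$ the unperturbed trajectory equals $\xi$, so $w$ is a rest for $(\tilde x(s),c(s_j))$. In particular, $\tilde x-w\in\operatorname{int}C$ on $I$, and
$$
\Delta'=\nu+g(s,x)-g(s,\tilde x)\quad\text{on }I.
$$

We have $\|\Delta(s_j+h^2)-d\|\le3h^2$ and $\|\Delta'\|\le3$ on $I$, whence $\|\Delta-d\|\le3h$ there. Since $h\le\mu$, the point $x(s)-u(s)$ lies in $C\cap B(x(s_j),r)$. Thus (3.1) gives $\langle\nu,d\rangle\le0$, and
$$
\big(\|\Delta\|^2\big)'\le2\langle\nu,\Delta-d\rangle+2K\|\Delta\|^2\le6h+2K\|\Delta\|^2\quad\text{on }I.
$$
Also $\|\Delta(s_j+h^2)\|^2\le(\|\Delta(s_j)\|+3h^2)^2\le\|\Delta(s_j)\|^2+15h^2$. Gronwall's lemma yields
$$
\|\Delta(s_{j+1})\|^2\le e^{2Kh}\big(\|\Delta(s_j)\|^2+21h^2\big),
$$
which propagates the second condition in (4.2).

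For $s\in[s_j,s_{j+1}]$ we now have $\|c(s)-\tilde x(s_{j+1})\|\ge r+3\sigma-h-\sigma>r$. Hence $c(s_j)$ and $c(s_{j+1})$ lie in the same component of $(\operatorname{int}C)\setminus B_{\tilde x(s_{j+1})}$. This propagates the first condition.

Finally, fix all choices in advance as functions of $x(s_j),c(s_j),\tilde x(s_j),\tilde u(s_j)$. The number $h$ does not depend on $(u,a)$, and the change of time is causal. So the construction is causal whenever the escort is. $\square$

**Theorem 4.2 (causal bang-bang principle).** *Under (H1), the causal bang-bang principle holds for $(C,r)$ whenever $0<r<r^*(C)$.*

**Proof.** We construct causal escorts. First suppose that a position $(\xi,c)$ is not free, and let a unit vector $d$ witness this. Then $d$ is not a recession direction, and
$$
\text{for every }y\in O(\xi,c),\text{ the ray }y+[0,\infty)d\text{ enters }B_\xi\text{ and stays in }C\text{ until it does.}\tag{4.3}
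$$
Indeed, the ray lies in $C_d$ and eventually leaves $C$, but it cannot reach $\Sigma_d$ while avoiding $B_\xi$.

*Case 1: $C$ is compact.* Choose $\sigma>0$ such that $r+4\sigma$ is evadable. Take a corresponding strategy for the horizon $L+r+\operatorname{diam}C$. Compose it with a contracting homothety, centered in $\operatorname{int}C$, that moves the points of $C$ by at most $\sigma$. The new strategy takes values in a compact set $C_1\subset\operatorname{int}C$ and keeps the distance $r+3\sigma$. Given $p$ on $[0,L]$, extend it by a constant and let $c$ be the response.

Suppose that $(\xi,c(s_*))$ is not free for some $s_*\le L$ and $\xi\in D\cap B(p(s_*),\sigma)$. Take $d$ from (4.3) and put $O:=O(\xi,c(s_*))$. Let the pursuer follow $p$ until $s_*$ and then move with velocity $-d$. Denote the response at time $s_*+t$ by $b(t)$. By causality $b(0)=c(s_*)$, and
$$
\|\xi-td-b(t)\|\ge r+2\sigma.\tag{4.4}
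$$

Put $\psi(t):=\langle\xi-td-b(t),d\rangle$. We claim that $b(t)\in O$ and $\psi(t)>0$ for all $t$. This holds at $t=0$ by (4.3). As long as $\psi\ge0$, we have
$$
\|\xi-b(t)\|^2=\|\xi-td-b(t)\|^2+2t\psi(t)+t^2\ge(r+2\sigma)^2,
$$
so $b$ remains in $O$. By (4.3), every point of $O$ is at distance less than $r$ from the line $\xi+\mathbb Rd$. A first zero of $\psi$ would therefore contradict (4.4), and the claim follows.

On the other hand, $\psi(t)\le r+\operatorname{diam}C-t$. This contradiction shows that $c$ is an escort.

*Case 2: $C$ is unbounded.* Let $e$ be a unit recession direction. Take $\sigma=1$ and a constant $c\in\operatorname{int}C$ with $\langle c-x_0,e\rangle\ge L+r+3$. Suppose that $(\xi,c)$ is not free for some $\xi\in D\cap B(x_0,L+1)$.

Put $z_1:=\langle\xi,e\rangle+r$. The convex set $G:=\{y\in\operatorname{int}C:\langle y,e\rangle>z_1\}$ contains $c$ and lies in $O(\xi,c)$. By (4.3), $G\subset B_\xi-[0,\infty)d$. Since $G$ contains a ray in the direction $e$, we get $d=-e$.

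Let $\Omega$ be the closure of the projection of $C$ onto $e^\perp$. It is also the closure of the projection of $G$, so it lies in a ball of radius $r$. By (4.3), the ray from any point of $G$ in the direction $-e$ stays in $C$ down to the height $z_1$. Thus $\Omega\times[z_1,\infty)\subset C\subset\Omega\times\mathbb R$. Since $-e$ is not a recession direction, the height is bounded below on $C$.

Hence $C$ is a capped cylinder with $r^*(C)\le r$, contrary to the assumption. In both cases Theorem 4.1 applies. $\square$

## 5. Failure of Approximation above the Critical Radius

**Theorem 5.1 (sharpness of the critical radius).** *Under (H1), the following assertions hold.*

*(i) If $C$ is compact and $r>\kappa(C)$, the causal bang-bang principle fails.*

*(ii) If $C$ is compact or a capped cylinder and lies within distance $\rho<r$ of a line, the principle fails even without causality.*

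*(iii) The same is true if $n=2$, $C$ is compact, and $r$ exceeds its inradius.*

*In particular, the causal principle fails whenever $r>r^*(C)$.*

**Proof.** Take $m=n$ and $f(x,a):=-\Pi_{B(0,1)}a$, so that $\dot x=a-\nu$ when $\|a\|\le1$. For an approximating sphere pair, write $\tilde y:=\tilde x-\tilde u$. This path is continuous and satisfies
$$
\tilde y(t)\in C,\qquad\|\tilde y(t)-x(t)\|\ge r-\varepsilon.\tag{5.1}
$$

(i) Assume that the causal principle holds. Fix $x_0\in C$, $L>0$ and a small $\varepsilon>0$. Put $T_0:=\operatorname{diam}C$ and $T:=T_0+L$. Given a pursuer $p$, define a $1$-Lipschitz path $q$ in $C$ as follows: it equals $x_0$ for $t\le0$, is affine on $[0,T_0]$, and satisfies $q(T_0+s)=\Pi_Cp(s)$. Let
$$
x(t):=\frac1\varepsilon\int_{t-\varepsilon}^tq,\qquad a:=\dot x.
$$
Then $a$ is Lipschitz, $\|a\|\le1$, and $x$ is the trajectory of the ball pair $(0,a)$. The path $c(s):=\tilde y(T_0+s)$ depends causally on $p$, and
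$$
\|c(s)-p(s)\|\ge\|c(s)-\Pi_Cp(s)\|\ge r-2\varepsilon.
$$
Hence $\kappa(C)\ge r$.

In the other two parts we use *pressing* along a unit normal $\omega\in N(x-u;C)$. This means freezing $u$ and taking $a=\lambda(t)\omega$, where $\lambda$ is a smooth bump with values in $[0,1]$ and integral $1$. The state $x$ stays at rest during this operation.

(ii) Take the line as the vertical axis, with $C$ bounded below. Let $y$ move smoothly along a segment from a lowest point of $C$ to a point $y_1\in C$, with speed at most $1$ and final speed zero. Let $x$ be the projection of $y$ onto the axis. It is the trajectory of the ball pair $u:=x-y$, $a:=\dot x$, and (H3) holds.

For $\varepsilon\le(r-\rho)/2$, (5.1) shows that the heights of $\tilde y$ and $x$ differ by at least
$$
\gamma:=\sqrt{(r+\rho)^2/4-\rho^2}>0.
$$
Initially $\tilde y$ is the higher point, so it remains higher. If $C$ is compact, choosing a highest point as $y_1$ gives a contradiction.

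If $C$ is a capped cylinder, it is the epigraph of a bounded convex function $\phi$ on $\Omega$. All its normals above the height $z_1:=\sup_{\operatorname{int}\Omega}\phi$ are horizontal. Choose $y_1$ on the graph over $\operatorname{int}\Omega$, at a height greater than $z_1-\gamma$. There is a nonhorizontal unit normal $\omega$ at $y_1$. After arriving there, press along $\omega$.

During the pressing $\tilde y$ stays above $z_1$, so the height of $\tilde x$ changes by the vertical component of $\omega$. Since $x$ is at rest, this is impossible for small $\varepsilon$.

(iii) Let $B(0,\rho)$ be a largest disc in $C$. The origin lies in the convex hull of the outer unit normals at its contact points. If two of these normals are opposite, (ii) applies. Otherwise there are three contact points $\rho\omega_i$ whose normals $\omega_i$ positively span the plane.

Keep $x\equiv0$. Move $u$ inside $B(0,\rho)$ to each point $-\rho\omega_i$ in turn, with $a=0$, and press there along $\omega_i$.

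For $\varepsilon<r-\rho$, (5.1) prevents $\tilde y$ from meeting the three rays $[0,\infty)\omega_i$. So it stays in one sector, say between $\omega_1$ and $\omega_2$. The outer normal of a planar convex set turns monotonically, and hence all reactions of $\tilde x$ lie in the cone generated by $\omega_1,\omega_2$.

Choose a unit vector $e$ with $\langle e,\omega_1\rangle<0$ and $\langle e,\omega_2\rangle<0$. Then $\langle e,\omega_3\rangle>0$, and the third pressing increases $\langle e,\tilde x\rangle$ by at least $\langle e,\omega_3\rangle$. For small $\varepsilon$ this excludes each of the three sectors. $\square$

## 6. Calculation of the Capture Radius

In this section $C$ is compact. Our lower bounds use the next observation, which adapts the evasion strategies of [14].

**Lemma 6.1 (evasion by steps).** *Let $0<2\delta<\rho$. Suppose that for every sequence $p_0,p_1,\ldots$ with $\|p_{j+1}-p_j\|\le\delta$ one can choose path connected sets $H_j\subset C$, with $H_j$ depending only on $p_0,\ldots,p_j$, such that*
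$$
\operatorname{dist}(p_j;H_j)\ge\rho,\qquad H_j\cap H_{j+1}\ne\emptyset.
$$
*Then $\rho-2\delta$ is evadable.*

**Proof.** Put $p_j:=p(j\delta)$. The evader waits in $H_0$ until time $\delta$. For $j\ge1$, during $[j\delta,(j+1)\delta]$ it moves within $H_{j-1}$ to a point of $H_{j-1}\cap H_j$. $\square$

Let $\rho_-(C)$ be the largest radius of a two-dimensional disc in $C$. Let $\rho_+(C)$ be the least $\rho$ such that $C$ lies within distance $\rho$ of a line.

**Proposition 6.2 (dimension-free bounds).** *We have*
$$
\rho_-(C)\le\kappa(C)\le\rho_+(C)\le3\rho_-(C).
$$
*If $n=2$, then $\kappa(C)$ is the inradius. For an ellipsoid it is the second largest semiaxis.*

**Proof.** Take a disc in $C$ with center $o$ and radius $\rho$. Let $H(p)$ consist of the points $c$ of its boundary circle with $\langle c-o,p-o\rangle\le0$. This is a closed semicircle or the whole circle, and its distance from $p$ is at least $\rho$. Any two such sets meet, so Lemma 6.1 gives the first inequality.

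The second inequality follows from Theorems 4.2 and 5.1(ii). The third is a case of Perelman's inequality [13]. To verify it, form a triangle from a diameter of $C$ and a point of $C$ farthest from the line through that diameter. Its height is at least $\rho_+(C)$, and its inradius is at least a third of this height.

In the plane, Theorems 4.2 and 5.1(iii) give $\kappa\le\rho_-$. For an ellipsoid, the second largest semiaxis is the radius of both an inscribed disc and an enclosing cylinder. $\square$

Now let $C$ be a polytope with vertex set $V$. Given $\rho\ge0$, say that a point $p$ *cuts out* $A\subset V$ if $B(p,\rho)$ meets every edge with exactly one endpoint in $A$. Let $\mathcal W_\rho$ be the smallest family of subsets of $V$ that contains the singletons and obeys the following rule:

> If $A\subset A_1\cup\dots\cup A_k$ with all $A_i\in\mathcal W_\rho$, and a single point cuts out each of $A,A_1,\ldots,A_k$, then $A\in\mathcal W_\rho$.

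This use of edge cuts is in the spirit of the ratcatcher game of [15].

**Theorem 6.3 (finite formula for polytopes).** *For a polytope $C$ satisfying (H1),*
$$
\kappa(C)=\min\{\rho:V\in\mathcal W_\rho\}.
$$
*This is one of the finitely many numbers $\min_p\max_{e\in F}\operatorname{dist}(p;e)$, where $F$ is a nonempty set of edges.*

**Proof.** The family $\mathcal W_\rho$ increases with $\rho$ and depends only on which sets of edges can be met by one closed ball of radius $\rho$. So the minimum exists and has the stated form.

Delete from the edge graph all edges that meet $B(p,\rho)$. We call the vertex sets of the remaining connected components the *blocks* of this ball. A set cut out by $p$ is a union of blocks. We first show that
$$
\text{each component of }C\setminus B(p,\rho)\text{ contains a vertex, and its vertices lie in one block.}\tag{6.1}
$$
A given path outside the ball misses a slightly larger concentric ball $\bar B$. Choose its radius so that every face meeting $\bar B$ meets it at a relative interior point. In each such face of dimension at least two, project radially from that point onto the relative boundary, treating the faces in order of decreasing dimension. These projections move points along segments outside $\bar B$ and fix the vertices.

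The resulting path lies in the union of the faces missing $\bar B$ and the pieces of edges outside $\bar B$. Each component of this union has a block of $\bar B$ as its vertex set, and such a block lies in a block of $B(p,\rho)$. This proves (6.1).

*Upper bound.* Suppose that $V\in\mathcal W_\rho$ and that some number greater than $\rho$ is evadable. Let $P_A$ be the convex set of points of $C$ that cut out $A$. If $p$ cuts out $A$, then so does $\Pi_Cp$.

Say that the evader is *confined to $A$* at time $s$ if $p(s)\in P_A$ and the vertices of its component of $C\setminus B(p(s),\rho)$ belong to $A$. A path from the evader to a vertex survives small movements of both players. By (6.1), confinement therefore persists while the pursuer stays in $P_A$.

We claim that for each $A\in\mathcal W_\rho$ there is a number $L_A$ such that no strategy keeping a distance greater than $\rho$ allows confinement to $A$ with time $L_A$ remaining. We argue by induction on the construction of $\mathcal W_\rho$, using causality to alter the pursuer's future path.

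If $A=\{v\}$, the pursuer moves straight to $v$ within $P_A$. Then $v$ belongs to no component, contradicting (6.1). Thus $L_A=\operatorname{diam}C$ works. If $A$ is obtained by the rule, the pursuer moves within $P_A$ to a point that also cuts out all the $A_i$. The evader is then confined to some $A_i$, so $L_A=\operatorname{diam}C+\max_iL_{A_i}$ works.

But the evader is confined to $V$ at time $0$ whenever $p(0)\in C$. This contradiction proves that $\kappa(C)\le\rho$.

*Lower bound.* Suppose that $\rho>0$ and $V\notin\mathcal W_\rho$. Take a small $\delta>0$ and a sequence $(p_j)$ as in Lemma 6.1. The blocks of $B(p_0,\rho-\delta)$ cover $V$, so one of them, $A_0$, is not in $\mathcal W_\rho$.

Suppose that a block $A_j\notin\mathcal W_\rho$ of $B(p_j,\rho-\delta)$ has been chosen. With radius $\rho$, the point $p_j$ cuts out $A_j$ and all blocks of $B(p_{j+1},\rho-\delta)$. By the rule, one of the latter blocks, $A_{j+1}$, meets $A_j$ and is not in $\mathcal W_\rho$.

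No $A_j$ is a singleton. The union $H_j$ of its undeleted edges is therefore path connected, contains $A_j$, and misses $B(p_j,\rho-\delta)$. Lemma 6.1 gives $\kappa(C)\ge\rho-3\delta$, and we let $\delta\downarrow0$. $\square$

**Corollary 6.4 (regular polytopes and boxes).** *For a polytope, with $e$ ranging over its edges,*
$$
\max_{o\in C}\min_e\operatorname{dist}(o;e)\le\kappa(C)\le\min_o\max_e\operatorname{dist}(o;e).
$$
*For a regular polytope, $\kappa(C)$ is the distance from the center to an edge. For a rectangular box with half-sides $l_1\ge\dots\ge l_n$, we have $\kappa(C)=\rho_+(C)=(l_2^2+\dots+l_n^2)^{1/2}$.*

**Proof.** The center of a ball meeting all edges cuts out all singletons. This gives the upper bound.

For the lower bound, let $H(p)$ consist of the points $c$ on the edges with $\langle c-o,p-o\rangle\le0$. These points satisfy $\|c-p\|\ge\|c-o\|$. The set is path connected, since each of its points is joined by a nonincreasing edge path to the face minimizing this linear function.

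The section $\{c\in C:\langle c-o,p-o\rangle=0\}$ contains $o$, and its vertices lie on edges of $C$. For any $\bar p$, one of these vertices satisfies $\langle c-o,\bar p-o\rangle\le0$. Hence $H(p)\cap H(\bar p)\ne\emptyset$, and Lemma 6.1 applies.

For the last two assertions take $o$ to be the center. For the box, also use the cylinder around its longest axis. $\square$

By Theorem 5.1, for unbounded sets, planar sets, ellipsoids and boxes, $r^*(C)$ is thus also the threshold for the principle without causality.

## 7. Applications to Optimal Control over Cones

We return to the problem of [3], with a cost of the form
$$
J[x,a]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(t,x(t),a(t),\dot a(t)\big)dt.
$$

**Corollary 7.1 (lossless convexification).** *Assume (H1)–(H3) and $r<r^*(C)$; the latter always holds if $C$ is a cone. Suppose that for each $a$ the functional $J[\cdot,a]$ is well defined and upper semicontinuous under uniform convergence. Then $J$ has the same infimum under (1.2) as under (1.3).*

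**Proof.** Every sphere pair is a ball pair. Conversely, Theorem 4.2 approximates the trajectory of each ball pair by trajectories of sphere pairs with the same $a$. $\square$

The corollary extends to continuous $f$ with $\|f(x,a)\|\le M(1+\|x\|)$ that are locally Lipschitz in $x$, uniformly in $a$. It suffices to replace $x$ in $f$ by its projection onto a ball containing a neighborhood of the given trajectory.

For polyhedral cones, a direct construction shows how fast the approximating control needs to move.

**Theorem 7.2 (cost of the equality constraint).** *Assume (H1)–(H3), let $C$ be a polyhedral cone, and let $(u,a)$ be a ball pair with $\|u\|_\infty<r$. There is $\gamma>0$ such that, for all small $\varepsilon>0$, some sphere pair $(\tilde u,a)$ satisfies*
$$
\|\tilde x-x\|_\infty\le\varepsilon,\qquad\|\dot{\tilde u}\|_{L^2}\le\gamma/\varepsilon.
$$

**Proof.** The case $C=\mathbb R^n$ is trivial. Otherwise, let $F_1,\ldots,F_k$ be the facets of $C$, with outer normals $x_i^*$. Choose $e_0\in\operatorname{int}C$ and, using $n\ge2$, nonzero vectors $e_i\in F_i$. The segments $[e_0,e_i]$ miss the origin.

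Work in the time $s$ of (4.1). Put $y:=x-u$ and $\mu:=r-\|u\|_\infty$. Write $\nu=\sum_i\lambda_ix_i^*$ with measurable $\lambda_i\ge0$ that vanish unless $y\in F_i$. They are bounded because $\langle x_i^*,e_0\rangle<0$.

Divide the time interval into equal intervals $I_j$ of length $h$, and divide each $I_j$ into $2k+1$ equal parts. On the part numbered $2i$, put
$$
\tilde\nu:=\frac{2k+1}h\Big(\int_{I_j}\lambda_i\Big)x_i^*,
$$
and put $\tilde\nu:=0$ on the odd parts. Then $\int_0^s(\tilde\nu-\nu)=O(h)$ uniformly in $s$. By Gronwall's lemma, the solution of $-\tilde x'=\tilde\nu+g(s,\tilde x)$ from $x_0$ satisfies $\|\tilde x-x\|_\infty=O(h)$.

Next define paths $q$ and $e$ in $C$. On part $2i$ of $I_j$ put $e:=e_i$ and $q:=y(s_{ij})$. Here $s_{ij}\in I_j$ is chosen so that $y(s_{ij})\in F_i$ whenever $\int_{I_j}\lambda_i>0$. Between these parts, interpolate $q$ linearly and let $e$ pass through $e_0$ along the segments $[e_0,e_i]$. Extend both paths by constants at the two ends. Their Lipschitz constants are $O(1/h)$, and $\|q-\tilde x\|\le r-\mu/2$ for small $h$.

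Let $\tau$ be the positive root of $\|q+\tau e-\tilde x\|=r$. It is a smooth function of $(q-\tilde x,e)$, and these arguments stay in a fixed compact subset of its domain. Thus
$$
\tilde u:=\tilde x-q-\tau e
$$
takes values in $S$ and has Lipschitz constant $O(1/h)$.

The point $\tilde x-\tilde u=q+\tau e$ belongs to $C$, and it belongs to $F_i$ whenever $\tilde\nu$ is a positive multiple of $x_i^*$. Hence $\tilde x$ is the trajectory of $(\tilde u,a)$. Since $ds/dt\in L^2$, taking $h$ of order $\varepsilon$ completes the proof. $\square$

## 8. Examples

The first example shows that the order in Theorem 7.2 is sharp and that Corollary 7.1 does not extend to general costs depending on $\dot x$.

**Example 8.1 (holding a point against a drift).** Let $C$ be a pointed cone satisfying (H1), and choose $b$ with $\langle b,y\rangle\ge\|y\|$ on $C$. Take $f\equiv b$ and $x_0=0$. The control $u\equiv0$ generates $x\equiv0$.

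Consider now any sphere pair, with trajectory $x$ and $y:=x-u$. Since $\langle y,\nu\rangle=0$ and $\langle u,\dot u\rangle=0$,
$$
\frac12\frac d{dt}\|y\|^2=-\langle b,y\rangle-\langle x,\dot u\rangle.
$$
If $\|x\|_\infty\le\varepsilon<r$, then $\|y\|\ge r-\varepsilon$, while $\|y(0)\|=r$. Integration gives
$$
\int_0^T\|\dot u\|\,dt\ge\frac{T(r-\varepsilon)}\varepsilon-r.
$$
So the order $1/\varepsilon$ cannot be improved even in $L^1$. It also follows that the infimum of $\int_0^T\|x\|^2$ under (1.2) is zero and is not attained.

Furthermore, $\langle\dot x,y\rangle\le-\|y\|$, so $\|\dot x\|\ge1$ a.e. while $\|x\|<r$. The cost $\int_0^T\|\dot x\|$ is therefore at least $\min\{T,r\}$ under (1.2), although its minimum under (1.3) is zero.

The second example shows that causality cannot be omitted from Theorem 5.1(i).

**Example 8.2 (foresight can help).** Let $w_1,w_2,w_3\in\mathbb R^2$ be unit vectors with sum zero, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. In $\mathbb R^5=\mathbb R^2\times\mathbb R^3$, let $C$ be the simplex with the six vertices $w_i\pm0.01e_i$. Take $r=0.6$.

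For $\rho=0.51$, the point $w_i$ cuts out the pair $\{w_i\pm0.01e_i\}$ and both of its elements. The origin cuts out all three pairs. Thus $\kappa(C)\le0.51$ by Theorem 6.3, and the causal principle fails.

Now let a $1$-Lipschitz path $p$ be known in advance. The balls $Z_i:=B(w_i,0.75)$ are more than $0.2$ apart. Let $t_1$ be the first time at which $p$ lies in one of them, say $Z_{i_1}$. Let $t_{l+1}$ be the first time after $t_l$ at which it lies in a ball $Z_{i_{l+1}}\ne Z_{i_l}$.

The evader starts at a corner of the triangle $w_1w_2w_3$ other than $w_{i_1}$, or at any corner if no ball is visited. If $t_{l+1}$ exists, then during $[t_l,t_l+0.05]$ it moves along the side opposite to $w_{i_l}$ to the corner different from both $w_{i_l}$ and $w_{i_{l+1}}$. At all other times it waits. The triangle has height $1.5$. Hence the evader $c(s)$ always lies on a segment, possibly a single point, that contains some $w_i$ and has distance at least $0.7$ from $p(s)$.

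We claim that $0.99c$ is an escort with $\sigma=0.01$. It lies in a fixed compact subset of $\operatorname{int}C$ and keeps the required distance. Let $\xi\in D\cap B(p(s),\sigma)$. The open $0.05$-neighborhood $G$ of the segment is convex and misses $B_\xi$. It contains $0.99c(s)$ and two vertices of $C$.

Given $d\ne0$, choose a facet whose outer normal has positive inner product with $d$. A facet of a simplex omits only one vertex, so this facet has a relative interior point $y\in G$. For small $t>0$, the broken line from $0.99c(s)$ through $y$ to $y+td\in\Sigma_d$ lies in $C_d\cap G$. The position is therefore free. By Theorem 4.1, the bang-bang principle without causality holds.

## 9. Concluding Remarks

Under (H1)–(H3), the equality constraint of [3] on the translation of a cone loses no trajectory up to uniform approximation. It can still destroy the existence of optimal controls and change the optimal value of costs involving velocities. For general convex sets, causal approximation is governed by the radius $r^*(C)$.

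Three questions remain open here. We have not decided the case $r=r^*(C)$, and we have not treated initial points with $\operatorname{dist}(x_0;C)=r$. We also have no exact criterion for the principle without causality for general compact sets in dimension at least three. That principle holds for $r<\kappa(C)$ and fails for $r>\rho_+(C)$, where $\rho_+(C)\le3\kappa(C)$, and Example 8.2 shows that it can hold in between.
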